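\documentclass[runningheads]{llncs}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\usepackage{mathtools}

\newcommand{\Risk}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Sharp Price of Pruning Test-Time Augmentations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Kimura's analysis of Test-Time Augmentation (TTA) includes a test for when one augmentation can be deleted without increasing the squared error.
We determine how much is lost by applying this test repeatedly to $m$ augmentations whose errors are comparable in size and nonnegatively correlated.
Relative to the best subset, or to the best convex weights, the worst-case factor is $(2+o(1))\ln m$ if the order of deletion is arbitrary.
It is $(\frac12+o(1))\sqrt{\ln m}$ if the best deletion is made at every step.
\end{abstract}

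\section{Introduction}
Test-Time Augmentation (TTA) evaluates one model on several transformed copies of an input and averages the outputs.
Some transformations do more harm than good, so the list is often reweighted~\cite{shanmugam} or searched greedily~\cite{lyzhov}.

Kimura~\cite{kimura} studies weighting and deletion under the squared loss.
That paper writes the error of weighted TTA as a quadratic form.
In its Section~3.4 it gives an inequality that holds exactly when deleting a given augmentation does not increase the error of the plain average.
The same inequality appears for ensembles in Zhou, Wu and Tang~\cite{zhou}.

An augmentation that passes this test is unnecessary for the current list, but it may belong to a much better sublist.
We ask how far the one-step statement can be extended to a guarantee for the final list.
We work in the setting that motivates the test, where the errors are nonnegatively correlated and no augmentation is far more accurate than another.
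There, the comparison with the average single-view error in~\cite[Theorem~1]{kimura} only limits the loss to a factor of order $m$.
We know of no earlier bound of smaller order, and of no earlier example in this setting with an unbounded loss.

Our results are the following.
\begin{itemize}
\item Deleting in an arbitrary order loses a factor of at most $2\ln m+O(1)$, and the constant $2$ is optimal (Theorems~\ref{thm:anyupper} and~\ref{thm:anylower}).
\item Always making the best deletion loses a factor of at most $(\frac12+o(1))\sqrt{\ln m}$ (Theorem~\ref{thm:greedyupper}).
\item We construct equally accurate augmentations on which this last factor is attained, for every way of breaking ties and every stopping rule (Theorem~\ref{thm:greedylower}).
\item Neither assumption on the errors can be dropped. For equally accurate augmentations, allowing deleted ones to return gives a constant factor (Propositions~\ref{prop:necessary} and~\ref{prop:return}).
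\end{itemize}

\section{Preliminaries}
This section fixes the notation and defines the two pruning procedures.

\subsection{Problem formulation}
Let $(\bm{x},y)$ be a random input with a real label, let $f$ be a model, and let $g_1,\dots,g_m$ be augmentations.
We regard the errors $\epsilon_i=f(g_i(\bm{x}))-y$ as vectors in $L^2$ and write
\[
\Gamma_{ij}=\ip{\epsilon_i}{\epsilon_j}=\mathbb{E}[\epsilon_i\epsilon_j].
\]
For a nonempty $S\subseteq[m]=\{1,\dots,m\}$, the expected errors of plain and of optimally weighted TTA on $S$ are
\begin{equation}
\Risk(S)=\Big\|\frac1{|S|}\sum_{i\in S}\epsilon_i\Big\|^2,
\qquad
\Risk^*(S)=\min_{\bm{w}}\bm{w}^\top\Gamma\bm{w},
\end{equation}
where $\bm{w}$ ranges over probability vectors supported on $S$.
We put $\Risk^*=\Risk^*([m])$, so that $\Risk^*\le\min_S\Risk(S)$.
Our upper bounds compare with $\Risk^*$ and our examples compare with $\min_S\Risk(S)$.
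Hence all results hold for both benchmarks.

\begin{definition}{(Balanced errors)}
The errors are $\lambda$-balanced if $\Gamma_{ij}\ge0$ and $0<\Gamma_{ii}\le\lambda\Gamma_{jj}$ for all $i,j$.
\end{definition}
If each $g_i$ preserves the joint law of input and label, the diagonal condition holds with $\lambda=1$.
Ratios of errors do not depend on the scale, so we always normalize balanced errors to satisfy $1/\lambda\le\Gamma_{ii}\le1$.

\subsection{Pruning the augmentations}
For $i\in S$, define the score
\begin{equation}
\rho(i,S)=\sum_{j\in S}\Gamma_{ij}-\frac12\Gamma_{ii}.
\end{equation}
We call $\sum_{j\in S}\Gamma_{ij}$ the row sum of $i$ in $S$.
Deleting $i$ reduces $\|\sum_{j\in S}\epsilon_j\|^2$ by $2\rho(i,S)$.
For $|S|\ge2$ this gives the test of~\cite{kimura,zhou}:
\begin{equation}\label{eq:test}
\Risk(S\setminus\{i\})\le\Risk(S)
\iff
\rho(i,S)\ge\big(|S|-\tfrac12\big)\Risk(S).
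\end{equation}
The same equivalence holds with strict inequalities.

\begin{definition}{(Pruning runs)}
A nonempty set is stable if it is a singleton or if no single deletion strictly lowers $\Risk$.
A pruning run is a chain $[m]=S_m\supset\dots\supset S_n$ with $|S_k|=k$, in which no deletion increases $\Risk$ and $S_n$ is stable.
A deletion is greedy if it minimizes the resulting error, or equivalently if it removes an element of largest score.
A run is greedy if all its deletions are greedy.
\end{definition}

When analyzing a run, we relabel the augmentations so that $S_k=[k]$, and write
\[
\sigma_k=\sum_{i\le k}\epsilon_i,\qquad
T_k=\|\sigma_k\|^2,\qquad
U_k=\Risk(S_k)=\frac{T_k}{k^2},\qquad
\rho_k=\rho(k,S_k).
\]
Thus $U_n\le\dots\le U_m$. For balanced errors and $n<k\le j\le m$, we have
\begin{equation}\label{eq:basic}
T_k-T_{k-1}=2\rho_k,
\qquad
\ip{\epsilon_k}{\sigma_j}\ge\rho_k\ge\big(k-\tfrac12\big)U_k .
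\end{equation}

\section{Theoretical results for the pruning of augmentations}
We first develop the tools.
We then give an upper bound and a matching example for each of the two procedures.

\subsection{Reformulation in terms of error vectors}
To construct an example, it is enough to specify the Gram matrix.

\begin{lemma}\label{lem:realize}
Every positive semidefinite $\Gamma$ with positive diagonal arises from one linear model and $m$ linear, label-preserving augmentations, with $g_1$ the identity.
If the diagonal is constant, the augmentations also preserve the law of $(\bm{x},y)$.
\end{lemma}
\begin{proof}
Choose $\bm{a}_1,\dots,\bm{a}_m\in\mathbb{R}^m$ with Gram matrix $\Gamma$.
Let $Q_i$ be a positive multiple of an orthogonal matrix with $Q_i\bm{a}_1=\bm{a}_i$, and take $Q_1=I$.
Let $\bm{x}=(x_0,\bm{x}')$ be standard Gaussian in $\mathbb{R}^{1+m}$, and set
\[
y=x_0,\qquad f(\bm{x})=x_0+\bm{a}_1^\top\bm{x}',\qquad g_i(\bm{x})=(x_0,Q_i^\top\bm{x}').
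\]
Then $\epsilon_i=\bm{a}_i^\top\bm{x}'$.
If the diagonal is constant, every $Q_i$ is orthogonal.
\qed
\end{proof}

In the examples we \emph{pad} a vector of norm at most one.
This means adding a component in a new direction, orthogonal to everything else, so that the norm becomes one.
Padding does not change inner products between distinct augmentations.

For the upper bounds, assume balanced errors and put $N(S)=1/\Risk^*(S)$, with $N(\emptyset)=0$.
For disjoint sets $I_1,\dots,I_p$ we have
\begin{equation}\label{eq:subadd}
N(I_1\cup\dots\cup I_p)\le N(I_1)+\dots+N(I_p).
\end{equation}
Indeed, suppose the sets are nonempty and $\bm{w}$ gives mass $\pi_j$ to $I_j$.
Dropping the nonnegative cross terms and using the Cauchy--Schwarz inequality gives
$\bm{w}^\top\Gamma\bm{w}\ge\sum_j\pi_j^2/N(I_j)\ge1/\sum_jN(I_j)$.
We may therefore treat the surviving and the deleted augmentations separately.

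\begin{lemma}\label{lem:stable}
If the errors are $\lambda$-balanced and $S$ is stable, then $N(S)\le(2+\lambda)/\Risk(S)$.
\end{lemma}
\begin{proof}
Let $n=|S|$ and $U=\Risk(S)$. The case $n=1$ is trivial.
Otherwise the row sums $r_i$ in $S$ have mean $nU$, and~\eqref{eq:test} gives $r_i\le nU+\frac12$.
Put $d_i=(nU-r_i)_+$.
Then $d_i\le nU$ and $\sum_id_i=\sum_i(r_i-nU)_+\le n/2$, so $\sum_id_i^2\le n^2U/2$.

Let $\bm{w}$ be a probability vector on $S$ and let $W=\bm{w}^\top\Gamma\bm{w}$.
Since $\sum_iw_i^2\le\lambda W$, two applications of the Cauchy--Schwarz inequality give
\[
nU\le\sum_iw_ir_i+\sum_iw_id_i\le n\sqrt{WU}+n\sqrt{\lambda WU/2}.
\]
Hence $U/W\le(1+\sqrt{\lambda/2})^2\le2+\lambda$.
\qed
\end{proof}

A single vector $Z$ with $\ip{\epsilon_i}{Z}\ge1$ for all $i\in I$ certifies that $N(I)\le\|Z\|^2$.
Because the correlations are nonnegative, the certificate can also be a path.

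\begin{lemma}{(Moving certificate)}\label{lem:path}
Assume balanced errors.
Let $Z$ be a locally Lipschitz path from $[t_0,\infty)$ to the span of the errors.
Suppose that each $i\in I$ has a time $t_i\ge t_0$ with $\ip{\epsilon_i}{Z(t_i)}\ge1$.
Then, for every continuous function $b$ bounded between positive constants,
\begin{equation}\label{eq:path}
N(I)\le\frac12\|Z(t_0)\|^2+\frac12\int_{t_0}^\infty\Big(\frac{\|Z(t)\|^2}{b(t)}+b(t)\|Z'(t)\|^2\Big)dt .
\end{equation}
\end{lemma}
\begin{proof}
We may assume that the right side is finite.
The time change $u=\int_{t_0}^tds/b(s)$ reduces the claim to $b=1$ and $t_0=0$.
Extend $Z$ by $Z(u)=e^uZ(0)$ for $u<0$.
The right side is then $\|Z\|_*^2$ for the Sobolev inner product
\[
\ip{F}{G}_*=\frac12\int_{\mathbb{R}}\big(\ip{F}{G}+\ip{F'}{G'}\big)\,du .
\]
Integration by parts gives the standard reproducing identity
$\ip{e^{-|\cdot-s|}\epsilon}{F}_*=\ip{\epsilon}{F(s)}$ for every fixed vector $\epsilon$.
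For a probability vector $\bm{w}$ on $I$, put $F(u)=\sum_iw_ie^{-|u-t_i|}\epsilon_i$. Then
\[
\ip{F}{Z}_*\ge1,
\qquad
\|F\|_*^2=\sum_{i,j}w_iw_j\Gamma_{ij}e^{-|t_i-t_j|}\le\bm{w}^\top\Gamma\bm{w}.
\]
The Cauchy--Schwarz inequality gives $1\le\bm{w}^\top\Gamma\bm{w}\,\|Z\|_*^2$.
\qed
\end{proof}

\subsection{Upper bound for an arbitrary order}
\begin{theorem}\label{thm:anyupper}
For $\lambda$-balanced errors, every pruning run satisfies
\begin{equation}
\Risk(S_n)\le\Big(2\ln\frac mn+\lambda+6\Big)\Risk^* .
\end{equation}
\end{theorem}
\begin{proof}
We show that, for every $p$ with $n<p\le m$,
\begin{equation}\label{eq:deleted}
N(\{n+1,\dots,p\})\le\frac{2\ln(p/n)+4}{U_n}.
\end{equation}
The theorem then follows from the case $p=m$, Lemma~\ref{lem:stable} and~\eqref{eq:subadd}.

For $n<k\le p$, let $a_k=(k-\frac12)U_k$ and $t_k=\ln a_k$.
These numbers increase with $k$. Put $a_{p+1}=t_{p+1}=\infty$, and define
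\[
z(t)=e^{-t}\sigma_k\quad(t_k\le t<t_{k+1}),
\qquad
Z(t)=2\int_0^\infty e^{-u}z(t+u)\,du .
\]
By~\eqref{eq:basic}, $\ip{\epsilon_k}{z(t_k+u)}\ge e^{-u}$ for $u\ge0$, so $\ip{\epsilon_k}{Z(t_k)}\ge1$.
Apply Lemma~\ref{lem:path} with $b=1$ and starting time $t_{n+1}$.
Since $Z$ vanishes at infinity, the right side of~\eqref{eq:path} equals $\frac12\int\|Z-Z'\|^2$.
As $Z-Z'=2z$ almost everywhere,
\begin{equation}\label{eq:sum}
N(\{n+1,\dots,p\})\le2\int_{t_{n+1}}^\infty\|z\|^2dt
=\sum_{k=n+1}^p\frac{k^2}{(k-\frac12)^2U_k}\Big(1-\frac{a_k^2}{a_{k+1}^2}\Big).
\end{equation}

For $k<p$, the inequality $1-\alpha\beta\le(1-\alpha)+(1-\beta)$ for $\alpha,\beta\in[0,1]$ gives
\[
1-\frac{a_k^2}{a_{k+1}^2}\le\frac{2k}{(k+\frac12)^2}+2\Big(1-\frac{U_k}{U_{k+1}}\Big).
\]
Since $k\ge2$, we also have
\[
\frac{k^2}{(k-\frac12)^2}\le2,
\qquad
\frac{k^3}{(k^2-\frac14)^2}\le\frac1{k-\frac12}\le\ln\frac{k}{k-1}.
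\]
So for $k<p$ the $k$-th term of~\eqref{eq:sum} is at most
\[
\frac2{U_n}\ln\frac k{k-1}+4\Big(\frac1{U_k}-\frac1{U_{k+1}}\Big),
\]
and the last term is at most $2/U_p$. Summing proves~\eqref{eq:deleted}.
\qed
\end{proof}

\subsection{Existence of a bad order}
\begin{theorem}\label{thm:anylower}
As $m\to\infty$, there are $1$-balanced errors and a pruning run, each of whose deletions strictly lowers the error, such that
\begin{equation}
\Risk(S_n)\ge(2-o(1))\ln m\cdot\min_S\Risk(S).
\end{equation}
\end{theorem}
\begin{proof}
Fix $c>1$ and set
\[
L=\ln m,\qquad \Delta=L^{-1},\qquad \eta=L^{-4},\qquad h=c^2\Delta^2/4,\qquad n_0=\lceil e^{\sqrt L}\rceil .
\]
In $L^2(\mathbb{R})\oplus L^2(\mathbb{R})$, define
\[
\xi_k=\big(\mathbf{1}_{[\ln k,\,\ln k+\Delta]},\ \sqrt\eta\,\mathbf{1}_{[0,\ln k]}\big),
\qquad
e_l=\big(h^{-1/2}\mathbf{1}_{[lh,(l+1)h]},\ 0\big),
\]
and let $\bar\xi_k=\frac1k\sum_{j\le k}\xi_j$.

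The \emph{useful} errors are the $e_l$ for integers $l$ with $\ln n_0\le lh$ and $(l+1)h\le L-1$.
They are orthonormal, and their number is $K=(1-o(1))L/h=O(L^3)$.
The other $m-K$ errors are \emph{decoys}.
Decoy $k$ is the padded $\bar\xi_{n_0}$ if $k\le n_0$, and the padded $\xi_k$ if $k>n_0$.
Padding is possible because $\|\xi_k\|^2\le\Delta+\eta L\le1$.
All inner products are nonnegative.

List the decoys in increasing order, and insert each $e_l$ between decoy $\lceil e^{(l+1)h}\rceil$ and the next decoy.
We claim that, after the first $n_0$ entries, each new entry strictly increases the error of the prefix.
It suffices to show that the new entry $\epsilon$ and the mean $\mu$ of the preceding entries satisfy $\ip{\epsilon}{\mu}>\|\mu\|^2$.
In that case the new mean $\mu'$ has $\ip{\mu'}{\mu}>\|\mu\|^2$, and so $\|\mu'\|>\|\mu\|$.

For $j\le k$ we have $\ip{\xi_j}{\xi_k}=(\Delta+\ln(j/k))_++\eta\ln j$.
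Put
\[
A=\int_0^1(\Delta+\ln s)_+\,ds=\Delta-1+e^{-\Delta}=(1+o(1))\Delta^2/2 .
\]
Comparing monotone sums with integrals gives the first estimate below, uniformly for $k\le m$:
\begin{align}
\ip{\xi_k}{\bar\xi_k}&=A+\eta(\ln k-1)+O(1/k),\label{eq:row}\\
\|\bar\xi_k\|^2&=A+\eta(\ln k-\tfrac32)+O(1/k).\label{eq:norm}
\end{align}
The second follows from the first and $k^2\|\bar\xi_k\|^2=\sum_{j\le k}(2j\ip{\xi_j}{\bar\xi_j}-\|\xi_j\|^2)$.

Suppose the prefix contains $k\ge n_0$ decoys.
Before padding they sum to $k\bar\xi_k$, so $\|\mu-\bar\xi_k\|=O(k^{-1/2}+K/k)=o(\eta)$.
If the next entry $\epsilon$ is a decoy, then~\eqref{eq:row}, \eqref{eq:norm} and $\|\bar\xi_{k+1}-\bar\xi_k\|=O(1/k)$ give
\[
\ip{\epsilon}{\mu}-\|\mu\|^2=\eta/2+o(\eta)>0 .
\]
If the next entry is $e_l$, then $k=\lceil e^{(l+1)h}\rceil$.
Every $j$ with $e^{(l+1)h-\Delta}\le j\le e^{lh}$ has $\ip{e_l}{\xi_j}=\sqrt h$. Hence
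\[
\ip{e_l}{\mu}\ge\sqrt h\,(e^{-h}-e^{-\Delta})-o(\eta)=(c-o(1))\Delta^2/2,
\]
which exceeds $\|\mu\|^2=(1+o(1))\Delta^2/2$. This proves the claim.

Delete entries from the end of the list until the first $n_0$ decoys remain.
Then make strictly improving deletions until the set is stable.
All inner products among these decoys are at least $\|\bar\xi_{n_0}\|^2$, so the final error is at least $(1-o(1))\Delta^2/2$.
The useful set has error $1/K$.
The ratio is therefore at least $(1-o(1))K\Delta^2/2=(2-o(1))L/c^2$.
Letting $c\downarrow1$ sufficiently slowly finishes the proof.
\qed
\end{proof}

\subsection{Upper bound for the greedy order}
In the last example, the mean error keeps turning toward new directions while its length stays almost constant.
Greedy deletion limits this motion.
Roughly, on a logarithmic time scale, turning at speed $\omega$ forces the error to fall at a relative rate of order $\omega^2$.
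Over a time $\ln m$, this leaves room for a total angle of order $\sqrt{\ln m}$.
Inequality~\eqref{eq:speed} below is the precise form of this constraint.

\begin{theorem}\label{thm:greedyupper}
For $m\ge3$ and $\lambda$-balanced errors, every greedy pruning run satisfies
\begin{equation}
\Risk(S_n)\le\Big(\frac12\sqrt{\ln m}+4\ln\ln m+O(\lambda)\Big)\Risk^*,
\end{equation}
where the implied constant is absolute.
\end{theorem}
\begin{proof}
Let $L=\ln m$ and $h=L^{-1/2}$.
Nonnegativity and greediness give $\rho_k\le\rho(k,S_{k+1})\le\rho_{k+1}$ for $n<k<m$.
Greediness also gives
\begin{equation}\label{eq:maxrow}
\ip{\epsilon_i}{\sigma_k}\le\rho_k+\tfrac12\qquad(i\le k,\ k>n).
\end{equation}

\emph{Step 1: small scores.}
The deleted indices with $\rho_k<L^2$ form a set $\{n+1,\dots,p\}$, possibly empty.
If it is nonempty, then~\eqref{eq:basic} and $U_p\ge U_n\ge1/(\lambda n)$ give $p/n\le2\lambda L^2$.
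By~\eqref{eq:deleted} and Lemma~\ref{lem:stable}, this set and $S_n$ together contribute at most $(4\ln L+O(\lambda))/U_n$ to~\eqref{eq:subadd}.
It remains to prove
\begin{equation}\label{eq:goal}
N(I)\le\frac{\frac12\sqrt L+O(1)}{U_n},
\qquad\text{where } I=\{k>n:\rho_k\ge L^2\}.
\end{equation}
We may assume $I\ne\emptyset$.

\emph{Step 2: the path.}
Let $r_0=\min_{k\in I}\rho_k$.
For $r\ge r_0$, let $k(r)$ be the largest $k>n$ with $\rho_k\le r$, and write $\sigma(r)=\sigma_{k(r)}$ and $T(r)=T_{k(r)}$.
For $t\ge0$ and $r=r_0e^t$, put
\[
z(t)=\frac{\sigma(r)}{r},\qquad q(t)=\|z(t)\|^2=\frac{T(r)}{r^2}.
\]
Averaging~\eqref{eq:maxrow} over $i$ gives $kU_k\le r+\frac12$ for $k=k(r)$. Therefore
\begin{equation}\label{eq:Q}
q(t)=\frac{(kU_k/r)^2}{U_k}\le Q\coloneqq\frac{(1+L^{-2})^2}{U_n}.
\end{equation}
Since $\rho_m\le m\le r_0e^L$, we also have $q(t)=e^{-2(t-L)}q(L)$ for $t\ge L$.

\emph{Step 3: the speed of the path.}
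Let $r=r_0e^t$, $r'=e^hr$ and $\beta=k(r')-k(r)$.
Applying~\eqref{eq:maxrow} to the $\beta$ terms of $\sigma(r')-\sigma(r)$ gives
$\ip{\sigma(r)}{\sigma(r')}\ge T(r')-\beta(r'+\frac12)$. Hence
\[
\|z(t+h)-z(t)\|^2\le q(t)+(1-2e^h)q(t+h)+\frac{2\beta}{r}+\frac{\beta}{rr'}.
\]
By~\eqref{eq:basic}, index $k$ contributes a jump of size $2\rho_k$ to the step function $T$ at the point $\rho_k$.
Thus $2\beta=\int_{(r,r']}s^{-1}dT(s)$, and integration by parts yields
\[
\frac{2\beta}{r}=e^hq(t+h)-q(t)+\int_0^hq(t+u)e^u\,du .
\]
The same integral shows $\beta\le T(r')/(2r)$, so $\beta/(rr')\le e^hQ/(2r)$.
Combining these facts,
\begin{equation}\label{eq:speed}
\|z(t+h)-z(t)\|^2\le\int_0^h\big(q(t+u)-q(t+h)\big)e^u\,du+\frac{e^hQ}{2r_0}e^{-t}.
\end{equation}

\emph{Step 4: the certificate.}
Let $\gamma=h/(1-e^{-h})=1+O(h)$, and define
\[
Z(t)=\frac\gamma h\int_0^hz(t+u)\,du,
\qquad
b(t)=2\sqrt{(1+h)\big(1+(L-t)_+\big)} .
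\]
The function $b$ is nonincreasing, $b\ge2$, and $b(0)=2\sqrt L+O(1)$.
For $k\in I$, let $t_k=\ln(\rho_k/r_0)$.
By~\eqref{eq:basic}, $\ip{\epsilon_k}{z(t_k+u)}\ge e^{-u}$, and hence $\ip{\epsilon_k}{Z(t_k)}\ge1$.
Moreover,
\[
\|Z(t)\|^2\le\frac{\gamma^2}{h}\int_0^hq(t+u)\,du,
\qquad
Z'(t)=\frac\gamma h\big(z(t+h)-z(t)\big)\quad\text{a.e.}
\]
We insert these relations and~\eqref{eq:speed} into Lemma~\ref{lem:path}.
The term $\|Z(0)\|^2$ is $O(Q)$.
The last term of~\eqref{eq:speed} contributes $O(b(0)Q/(h^2r_0))=O(Q)$, because $r_0\ge L^2$.
We obtain
\begin{equation}\label{eq:NJ}
N(I)\le\tfrac12\gamma^2J+O(Q),
\end{equation}
where
\[
J=\int_0^\infty\!\!\int_0^h\Big(\frac{q(t+u)}{h\,b(t)}+\frac{b(t)}{h^2}\big(q(t+u)-q(t+h)\big)e^u\Big)du\,dt .
\]

\emph{Step 5: cancellation.}
Since $q$ is integrable, Fubini's theorem gives $J=\int_0^\infty q(s)\psi(s)\,ds$ with the following $\psi$.
For $0\le s<h$,
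\[
\psi(s)=\int_0^s\Big(\frac1{h\,b(s-u)}+\frac{b(s-u)e^u}{h^2}\Big)du\le\frac12+\frac{b(0)e^hs}{h^2}.
\]
This range contributes at most $\frac12Q(h+b(0)e^h)=Q(\sqrt L+O(1))$ to $J$.
For $s\ge h$,
\[
\psi(s)=\frac1h\int_0^h\frac{du}{b(s-u)}-\frac1{h^2}\int_0^h\big(b(s-h)-b(s-u)\big)e^u\,du .
\]

Suppose $h\le s\le L$. On $(0,L)$ we have $-b'=2(1+h)/b$, so
\[
b(s-h)-b(s-u)\ge\frac{2(1+h)(h-u)}{b(s-h)}.
\]
Also $b(s-h)\le\sqrt{1+h}\,b(s)$. It follows that
\[
\psi(s)\le\frac1{b(s)}-\frac{1+h}{b(s-h)}\le0 .
\]
Finally, for $s>L$ we have $\psi(s)\le\frac12$, while $\int_L^\infty q\le Q/2$.

Thus $J\le Q(\sqrt L+O(1))$.
Together with~\eqref{eq:Q} and~\eqref{eq:NJ}, this proves~\eqref{eq:goal}.
\qed
\end{proof}

\subsection{Existence of augmentations that defeat greedy pruning}
The next example contains many uncorrelated errors, which is the favorable case in~\cite[Theorem~2]{kimura}.
Greedy deletion discards all of them.

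\begin{theorem}\label{thm:greedylower}
As $m\to\infty$, there are $1$-balanced errors with $\Gamma_{ii}=1$ and the following properties.
\begin{enumerate}
\item Some $(\frac12-o(1))\ln m$ of the errors are pairwise orthogonal. In particular, $\min_S\Risk(S)\le(2+o(1))/\ln m$.
\item Every nonempty set $S$ obtained from $[m]$ by any number of greedy deletions, improving or not, has $\Risk(S)\ge(1-o(1))/\sqrt{\ln m}$.
\end{enumerate}
Hence greedy pruning can lose a factor of $(\frac12-o(1))\sqrt{\ln m}$.
\end{theorem}
\begin{proof}
\emph{Step 1: a profile.}
Fix $c>1$.
Choose an even, nonnegative, compactly supported Lipschitz function $\phi$, nonincreasing on $[0,\infty)$, such that
\[
\int\phi^2=1,\qquad \kappa\coloneqq\int(\phi')^2<1,\qquad c\,\phi(0)>1 .
\]
Such a function exists.
For $c^{-2}<\alpha<1$, the function $\sqrt\alpha\,e^{-\alpha|u|}$ meets the three displayed conditions, with $\kappa=\alpha^2$.
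So does the normalization of $(e^{-\alpha|u|}-\tau)_+$ for small $\tau>0$.
Implied constants below may depend on $c$ and $\phi$.

Let $C(d)=\int\phi(u)\phi(u-d)\,du$.
This function is even, nonnegative and compactly supported, with $C(0)=1$.
It is nonincreasing on $[0,\infty)$, as one sees by writing $\phi$ as a mixture of indicators of centered intervals.
It is twice continuously differentiable, with $C''(d)=-\int\phi'(u)\phi'(u-d)\,du$.
The Cauchy--Schwarz inequality gives $|C'|\le\sqrt\kappa$ and $|C''|\le\kappa$. Consequently,
\begin{equation}\label{eq:C}
|C'(d)|\le1,\qquad C'(d)\le\kappa\,(-d)_+ .
\end{equation}
Fix $\delta>0$ with $\kappa<C(\delta)<1$.

\emph{Step 2: the errors.}
Let $V=\sqrt{\ln m}$ and $n_0=\lceil e^V\rceil$.
We work in $L^2((0,\infty),u\,du)$.
For $v\ge\sqrt V$, let $\xi(v)$ be the function $u\mapsto\phi(u-v)/v$, whose support lies in $(0,\infty)$ when $m$ is large.
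The product $\phi(u-v)\phi(u-v')$ is symmetric about $(v+v')/2$, so
\begin{equation}\label{eq:G}
G(v,v')\coloneqq\ip{\xi(v)}{\xi(v')}=\frac12\Big(\frac1v+\frac1{v'}\Big)C(v-v').
\end{equation}
In particular, $\|\xi(v)\|^2=1/v\le1$.

The intervals $J_l=[c\sqrt{2l},\,c\sqrt{2l+2}]$, for integers $l\ge0$, each have mass $c^2$ under $u\,du$.
The \emph{useful} errors are the functions $e_l=c^{-1}\mathbf{1}_{J_l}$ with $J_l\subseteq[2\sqrt V,V]$.
They are orthonormal, their number is $K=(1-o(1))V^2/(2c^2)$, and their intervals have length $O(V^{-1/2})$.

The other $M=m-K$ errors are \emph{decoys}. Decoy $k$ is the padded $\xi(v_k)$, where
\[
v_k=\sqrt{V^2-\ln\max\{1,k/n_0\}} .
\]
Thus $v_1=\dots=v_{n_0}=V$.
After that, $v_k$ decreases strictly, in steps of at most $1/n_0$, to $v_M\in[\sqrt V,\sqrt{V+1}]$.
All inner products are nonnegative.

Call a set a \emph{$k$-state} if $k>n_0$ and the set consists of decoys $1,\dots,k$ and any collection of useful errors.
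Fix a $k$-state and put $a=v_k$, so that $\sqrt V\le a\le V$.
All estimates below are uniform over such states.
For $j\le k$ we have $0\le v_j^2-a^2\le\ln(k/j)$, and $\sum_{j\le k}\ln(k/j)\le k$. Therefore
\begin{equation}\label{eq:lag}
\frac1k\sum_{j\le k}(v_j-a)\le\frac1{2a}.
\end{equation}

\emph{Step 3: decoy $k$ has a strictly larger row sum than every other decoy.}
The row sum of decoy $i$ is $1+k\big(F(v_i)+P(v_i)\big)$, where
\[
F(v)=\frac1k\sum_{j\le k}G(v,v_j),
\qquad
P(v)=\frac1k\Big(\sum_{l\text{ present}}\ip{e_l}{\xi(v)}-\frac1v\Big).
\]
The inner product $\ip{e_l}{\xi(v)}$ is $c/v$ times a fixed weighted average of $\phi(u-v)$ over $u\in J_l$.
So on $[\sqrt V,\infty)$, both $|P|$ and the Lipschitz constant of $P$ are $O(V^2e^{-V})=o(a^{-2})$.

Let $a\le v\le a+\delta$.
By~\eqref{eq:C}, $C(v-v_j)\ge C(\delta)-(v_j-a)$ and $C'(v-v_j)\le\kappa(v_j-a)$.
Differentiating~\eqref{eq:G} and using~\eqref{eq:lag} gives
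\[
F'(v)\le-\frac{C(\delta)-1/(2a)}{2(a+\delta)^2}+\frac{\kappa}{2a^2}
=-\frac{C(\delta)-\kappa-o(1)}{2a^2}.
\]
Hence $F+P$ is strictly decreasing on $[a,a+\delta]$ for large $m$.

For $v\ge a+\delta$, we have $C(v-v_j)\le C(\delta)+(v_j-a)$, and so $F(v)\le(C(\delta)+o(1))/a$.
At $v=a$, we use
\[
1\ge aG(a,v_j)\ge\frac a{v_j}\,C(v_j-a)\ge1-2(v_j-a)
\]
and~\eqref{eq:lag} to get
\begin{equation}\label{eq:Fa}
\frac1a\Big(1-\frac1a\Big)\le F(a)\le\frac1a .
\end{equation}
Since $C(\delta)<1$, the point $a$ is the unique maximizer of $F+P$ on $[a,\infty)$.
Every decoy $i<k$ has $v_i>a$, which proves the claim of this step.

\emph{Step 4: each useful error is deleted before some decoy $k>n_0$.}
Given $e_l$, choose $k=k_l>n_0$ such that $a=v_k$ is within $O(V^{-1/2})$ of every point of $J_l$.
For $j\le k$, the Lipschitz property of $\phi$ gives
\[
\ip{e_l}{\xi(v_j)}\ge\frac c{v_j}\min_{u\in J_l}\phi(u-v_j)
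\ge\frac{c\,\phi(0)}a\Big(1-O(V^{-1/2})-O(v_j-a)\Big).
\]
By~\eqref{eq:lag}, in any $k$-state containing $e_l$, the row sum of $e_l$ is at least $1+k(c\,\phi(0)-o(1))/a$.
By~\eqref{eq:Fa}, the row sum of decoy $k$ is at most $1+k(1+o(1))/a$.
The latter is smaller, because $c\,\phi(0)>1$.

The diagonal of $\Gamma$ is constant, so a greedy deletion removes an element of largest row sum.
The initial set is an $M$-state.
By Step~3, the decoys $M,M-1,\dots,n_0+1$ are removed in this order, before any other decoy.
By the comparison above, decoy $k_l$ cannot be removed while $e_l$ is present.
Every set reached is therefore either a $k$-state or a subset of the first $n_0$ decoys.

\emph{Step 5: the errors of these sets.}
All inner products among the first $n_0$ decoys are at least $1/V$, so each nonempty subset of them has error at least $1/V$.
For a $k$-state $S$, nonnegativity, the Cauchy--Schwarz inequality and~\eqref{eq:Fa} give
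\[
|S|^2\Risk(S)\ge\Big\|\sum_{j\le k}\xi(v_j)\Big\|^2
\ge\frac{k^2F(a)^2}{\|\xi(a)\|^2}\ge(1-o(1))\frac{k^2}{V}.
\]
Since $|S|\le k+K=(1+o(1))k$, this proves the second property.
The useful set has error $1/K$.
Letting $c\downarrow1$ sufficiently slowly gives the first property.
\qed
\end{proof}

\subsection{The role of the assumptions}
Without either half of the balance condition, no bound depending only on $m$ is possible.

\begin{proposition}\label{prop:necessary}
For every $\lambda\ge1$ there are three orthogonal $\lambda$-balanced errors on which every pruning run loses a factor of at least $2\lambda/9$.
There are five unit errors, with one negatively correlated pair, on which every run ends with positive error although some subset has error zero.
\end{proposition}
\begin{proof}
For $\Gamma=\mathrm{diag}(1/\lambda,1,1)$, the full set has error $(2+1/\lambda)/9$.
A deletion gives $(1+1/\lambda)/4$ or $1/2$, and both are larger.
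The first augmentation alone has error $1/\lambda$.

For the second claim, take orthonormal $e_0,\dots,e_3$ and the errors $e_0$, $-e_0$, $e_1$, $e_2$, $e_3$.
The full set has error $3/25$, and a deletion gives $1/8$ or $1/4$.
The first two errors average to zero.
\qed
\end{proof}

The growth with $m$ in Theorems~\ref{thm:anylower} and~\ref{thm:greedylower} disappears if deletions can be undone.

\begin{proposition}\label{prop:return}
Let the errors be $1$-balanced.
If $S$ is stable and no single insertion strictly lowers its error, then $\Risk(S)\le7\Risk^*$.
\end{proposition}
\begin{proof}
Let $n=|S|$, $U=\Risk(S)\ge1/n$ and $\sigma=\sum_{i\in S}\epsilon_i$.
For $k\notin S$ we have $n^2U+2\ip{\epsilon_k}{\sigma}+1\ge(n+1)^2U$.
Hence $\ip{\epsilon_k}{\sigma}\ge nU-\frac12\ge nU/2$.
The vector $2\sigma/(nU)$ thus certifies $N([m]\setminus S)\le4/U$.
Lemma~\ref{lem:stable} gives $N(S)\le3/U$, and~\eqref{eq:subadd} completes the proof.
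\qed
\end{proof}

\section{Related works}
The quadratic form for a weighted ensemble and a test for adding a member appear in Perrone and Cooper~\cite{perrone}.
The deletion test~\eqref{eq:test} is in Zhou, Wu and Tang~\cite{zhou}, and its use for TTA is in Kimura~\cite{kimura}.
The closest results on the quality of a pruned set are the following.
\begin{itemize}
\item Ye et al.~\cite{ye} prove rates for forward selection with repetition in neural network pruning, and show that backward elimination has no comparable guarantee in their general setting. Proposition~\ref{prop:necessary} is in the same spirit.
\item Hajdu et al.~\cite{hajdu} give worst-case examples for forward and backward selection under majority voting.
\item Hern\'andez-Lobato et al.~\cite{hernandez} show that choosing the best regression subensemble is NP-hard, and compare heuristics experimentally.
\item Elliott and Liao~\cite{elliott} study how much optimal forecast weights can gain over averaging on restricted parameter spaces, and relate large gains to averaging a subset.
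\end{itemize}
To our knowledge, none of these works determines the approximation ratio of backward pruning for balanced errors.

Other theory for averaging concerns lists that are not adapted to the model.
Mattei and Garreau~\cite{mattei} show that enlarging an exchangeable ensemble does not increase a convex loss in expectation.
Tahmasebi and Weber~\cite{tahmasebi} determine how many random transformations are needed to approximate a full group average.

Two of our ingredients are classical.
Lemma~\ref{lem:path} uses the reproducing kernel~\cite{aronszajn} of the first Sobolev space.
The profile in Theorem~\ref{thm:greedylower} approximates the extremal function of the inequality $\phi(0)^2\le\|\phi\|_2\|\phi'\|_2$~\cite{nagy}.
There is also an analogy with graphs.
If $\Gamma$ is replaced by the identity plus an adjacency matrix, then $N([m])$ is the independence number~\cite{motzkin}, and greedy deletion removes a vertex of largest degree.
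Such matrices need not be positive semidefinite, so our upper bounds do not apply to them.

\section{Conclusion and Discussion}
For balanced errors, the one-step test for an unnecessary augmentation does extend to a global guarantee, and we have found the best one up to lower-order terms.
For every fixed $\lambda$, the worst-case factor is $(2+o(1))\ln m$ for an arbitrary order and $(\frac12+o(1))\sqrt{\ln m}$ for the greedy order.
By Lemma~\ref{lem:realize}, both are attained by a linear model whose augmentations preserve the data distribution exactly.

\subsection{Future works}
\begin{itemize}
\item Our examples are asymptotic. For lists of practical length the lower-order terms dominate our bounds, and the exact worst case for small $m$ remains open.
\item We assumed that $\Gamma$ is known. When it is estimated from validation data, deletions are only approximately greedy. It would be useful to know what accuracy preserves the square-root bound.
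\item Particular families, such as translations of a stationary signal, give $\Gamma$ more structure. We do not know whether greedy pruning has a constant ratio for them.
\end{itemize}

\end{document}
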